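\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost sure asymptotic normality of every root-$n$ estimable functional in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

The sensitivity indices of a stochastic simulator are often computed from a Gaussian process surrogate. We determine which functionals of the simulator can be estimated in this way at the parametric rate, with valid confidence intervals. For an arbitrary measurable functional, three properties are equivalent up to null sets of the Gaussian prior: some estimator is pointwise $\sqrt n$-consistent; the functional is $L^2$-Lipschitz on each of countably many sets; the posterior satisfies the Bernstein--von Mises theorem, with efficient variance and no bias. The equivalence holds for every bounded kernel in the idealized (white noise) regression. With a finite random design it holds when the idealized prediction error decays uniformly at a polylogarithmic rate, which covers all H\"older kernels on a cube of any dimension. For the other bounded kernels, normality holds in prior probability. The result applies to Sobol indices, Shapley effects, and quantile-oriented and Wasserstein indices. It also removes any constraint between the simulation budget and the Monte-Carlo sample size.

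\paragraph{Keywords:} Gaussian process regression, Bernstein--von Mises theorem, Doob's theorem, sensitivity analysis, stochastic simulators.

\section{Introduction}

Global sensitivity analysis summarizes a computer code by a few nonlinear functionals of its input/output map $f$, the best known being the Sobol indices \cite{sobol}. When the code is expensive, it is common to model $f$ as a Gaussian process and to report the posterior distribution of the indices \cite{oakley,marrel,lci}. One then wants to know whether the resulting intervals cover the true index of the code at hand, and whether they make full use of the budget.

Janon et al.\ \cite{janon} and Le Gratiet \cite{lg} answer the first question when the surrogate error is negligible. For a stochastic simulator with budget $T$, \cite{lg} replaces the regression by an idealized one and applies a Monte-Carlo estimator of size $m$ to the predictive mean. The estimator is asymptotically normal if $mB_T^2\to0$, where $B_T^2$ is the order of the integrated mean squared error. The intervals are thus much wider than $B_T$, and $B_T$ is much larger than $T^{-1/2}$ for any kernel of infinite rank. Moreover, the convergence holds in probability with respect to the prior.

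This last point matters, since a given code is a single sample path. Cox \cite{cox} and Freedman \cite{freedman} exhibited credible balls whose coverage is exact on average over a Gaussian prior, but is infinitely often close to zero for almost every $f$ drawn from it.

Two kinds of positive results are available. Semiparametric Bernstein--von Mises theorems give efficiency and coverage at a prescribed $f$, for linear or smooth functionals and under conditions which link $f$, the functional and the prior; see \cite{knapik,bk,cn,cr}, and \cite{rosa} for a recent approach. Theorems of Doob's type \cite{doob} need almost no conditions and hold at almost every $f$, but conclude much less. The closest one to our work is due to Ritov, Bickel, Gamst and Kleijn \cite{coda}: if a uniformly $\sqrt n$-consistent estimator exists, then the posterior is $\sqrt n$-consistent on a set of prior probability one. It applies to general priors, and does not give normality, efficiency or coverage.

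The main result of this paper shows that, for Gaussian priors, the conclusions of the first kind of theorem hold under hypotheses of the second kind. Wherever a functional can be estimated at rate $\sqrt n$ by any method, even non-uniformly, its posterior is almost surely asymptotically normal, efficient and correctly centered. The functionals in question are exactly the countably Lipschitz ones. They include functionals such as $\int|f|$, whose minimax rate is, up to logarithms, no better than that of $f$ itself \cite{lns}. The main step is a maximal inequality for the bias of the posterior mean, which excludes the phenomenon of Cox and Freedman. We also justify the idealization of \cite{lg} for all functionals at once: it changes the Bayes risk by at most a constant factor.

\section{Gaussian process models of a stochastic simulator}

Subsections \ref{finite} and \ref{ideal} describe the two observation models, and Subsection \ref{compare} compares them.

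\subsection{Regression with a finite design}\label{finite}

Let $\mu$ be a probability measure on a Borel set $Q\subset\R^d$. We consider a kernel with Mercer decomposition
\[
k(x,\tilde x)=\sum_p\lambda_p\phi_p(x)\phi_p(\tilde x),\qquad \kappa=\sup_{x\in Q}k(x,x)<\infty,
\]
where $\lambda_p>0$ and the $\phi_p$ are orthonormal in $L^2_\mu$. Their closed span $\LL$ carries the $L^2_\mu$ norm $\|\cdot\|$, and we identify it with $\ell^2$ through this basis. The prior $\pi$ is the law on $\LL$ of
\[
f=\sum_p\sqrt{\lambda_p}\,\xi_p\phi_p=\Lambda^{1/2}\xi,\qquad \Lambda=\mathrm{diag}(\lambda_p),
\]
where the $\xi_p$ are independent $\N(0,1)$ variables.

The design $D=(x_i)_{i\ge1}$ is an i.i.d.\ sample from $\mu$. At each point we average a fixed number $r\geq1$ of runs with Gaussian noise of variance $\sigma_\varepsilon^2>0$. With a budget $T=nr$ we observe
\[
z_i=f(x_i)+\sigma\varepsilon_i,\quad i\le n,\qquad \sigma^2=\sigma_\varepsilon^2/r,
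\]
where the $\varepsilon_i$ are i.i.d.\ $\N(0,1)$, and $f$, $D$ and the noise are independent. We call this the \emph{finite model}.

\subsection{The idealized regression}\label{ideal}

In the \emph{idealized model}, the $i$-th observation is the sequence $(\ip{f}{\phi_p}+\sigma\varepsilon_{i,p})_p$, with i.i.d.\ $\N(0,1)$ noise, and there is no design. The mean of $n$ observations is sufficient and has noise variance $\sigma_\varepsilon^2/T$, so this is the model of \cite{lg}. Its predictive variance is
\[
\bar\sigma_n^2(x)=\sum_p\frac{\sigma^2\lambda_p}{\sigma^2+n\lambda_p}\phi_p(x)^2 .
\]
For almost sure statements in the finite model we will use the condition
\begin{equation}\tag{U}
\sup_{x\in Q}\bar\sigma_n^2(x)=O\big((\log n)^{-11}\big).
\end{equation}

In both models $\pi_n$ is the posterior given $n$ observations. The symbols $\PP_f$ and $\E_f$ refer to a fixed $f$, whereas $\E$ also integrates over $f\sim\pi$. In the proofs of Proposition \ref{prop} and Theorem \ref{main} we rescale $f$ so that $\sigma=1$.

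\subsection{Comparison of the two models}\label{compare}

Take $\sigma=1$ and let $v(x)=(\sqrt{\lambda_p}\phi_p(x))_p\in\ell^2$. In the finite model put
\[
M_n=\sum_{i\le n}v(x_i)v(x_i)^{\top},\qquad \zeta_n=\sum_{i\le n}\varepsilon_iv(x_i).
\]
In the idealized model put $M_n=n\Lambda$ and $\zeta_n=\Lambda^{1/2}\sum_{i\le n}(\varepsilon_{i,p})_p$. In both cases $\zeta_n\sim\N(0,M_n)$ given $(f,D)$, and the posterior of $\xi$ is
\begin{equation}\label{post}
\N\big((I-C_n)\xi+C_n\zeta_n,\;C_n\big),\qquad C_n=(I+M_n)^{-1}.
\end{equation}
We write $\bar C_n=(I+n\Lambda)^{-1}$, and $\preceq$ for the order of self-adjoint operators.

Recall that $L^2(\pi)$ is the orthogonal sum of the Wiener chaoses, the $q$-th one being identified with the symmetric tensors of order $q$ over $\ell^2$ \cite[Chapter 4]{janson}. For $0\preceq B\preceq I$, let $\Gamma(B)$ act as $B^{\otimes q}$ on the $q$-th chaos. Mehler's formula states that $\Gamma(B)G(\xi)=\E[G(\xi')|\xi]$ when $\xi,\xi'$ are jointly Gaussian standard sequences with cross-covariance $B$. Define
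\[
R(C)=I-\Gamma(I-C),\qquad R_n=R(C_n),\qquad \bar R_n=R(\bar C_n).
\]
Let $f'=\Lambda^{1/2}\xi'$ be drawn from $\pi_n$, independently of $f$ given the data. Conditionally on $D$, the pair $(\xi,\xi')$ has standard marginals and cross-covariance $I-C_n$. Hence, for $F\in L^2(\pi)$,
\begin{equation}\label{bias}
\E[F(f')\,|\,f,D]=F(f)-R_nF(f),\qquad \E[\var_{\pi_n}F\,|\,D]=\ip{F}{R_nF}_{L^2(\pi)}.
\end{equation}
Thus $-R_nF(f)$ is the bias of the posterior mean of $F$ at $f$, given the design.

\begin{lemma}\label{order}
Let $0\preceq C,C'\preceq I$.
\begin{itemize}
\item[(a)] We have $0\preceq R(C)\preceq I$. If $C\preceq aC'$ with $a\ge1$, then $R(C)\preceq aR(C')$.
\item[(b)] On the $q$-th chaos let $\Sigma(C)=C^{(1)}+\dots+C^{(q)}$, where $C^{(i)}$ acts on the $i$-th factor, and let $\Phi(C)=\Sigma(C)(I+\Sigma(C))^{-1}$. Then $\Phi(C)\preceq R(C)\preceq2\Phi(C)$ and $R(C)\preceq\Sigma(C)$.
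\end{itemize}
\end{lemma}

\begin{proof}
Tensor powers preserve the order of positive operators, so $R$ is increasing and lies between $0$ and $I$. The $C^{(i)}$ commute, so inequalities between functions of them can be checked on scalars $c_i\in[0,1]$. The map $t\mapsto1-\prod_i(1-tc_i)$ is concave on $[0,1]$ and vanishes at $0$. This gives $R(C)\preceq aR(C/a)\preceq aR(C')$. For (b), with $s=\sum_ic_i$,
\[
\frac{s}{1+s}\le1-\prod_i(1-c_i)\le\min(1,s)\le\frac{2s}{1+s}.\qedhere
\]
\end{proof}

Regression and white noise are not equivalent experiments at low smoothness \cite{bz}. Under a Gaussian prior, they nevertheless give the same rate for every functional. For linear functionals, bounds of this kind appear in \cite{ov,mr}.

\begin{prop}\label{prop}
Let $\mathrm{MSE}_n(F)$ and $\overline{\mathrm{MSE}}_n(F)$ be the Bayes risks $\E[\var_{\pi_n}F]$ in the finite and idealized models. For every $F\in L^2(\pi)$ and every $n$,
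\[
\tfrac12\,\overline{\mathrm{MSE}}_n(F)\le\mathrm{MSE}_n(F)\le2(1+\kappa/\sigma^2)\,\overline{\mathrm{MSE}}_n(F).
\]
\end{prop}

\begin{proof}
For $a\in\ell^2$ and $g\in\LL$, estimate $\ip a\xi$ by $n^{-1}\sum_ig(x_i)z_i$. Given $f$, this has mean $\ip{\Lambda^{1/2}g}{\xi}$, and its expected conditional variance is at most $(1+\kappa)\|g\|^2/n$. The posterior mean does at least as well, so
\[
\E\ip a{C_na}\le(1+\kappa)\big(\|a-\Lambda^{1/2}g\|^2+\|g\|^2/n\big).
\]
Minimizing over $g$ gives
\begin{equation}\label{meanC}
\E C_n\preceq(1+\kappa)\bar C_n .
\end{equation}
The function $s/(1+s)$ is operator monotone and operator concave. Therefore $\E\Phi(C_n)\preceq(1+\kappa)\Phi(\bar C_n)$ on each chaos.

In the other direction, for a tensor $u$ of order $q$,
\[
\|u\|^2-\ip u{\Phi(C_n)u}=\ip u{(I+\Sigma(C_n))^{-1}u}
=\min_{u_0+\dots+u_q=u}\Big\{\|u_0\|^2+\sum_{i=1}^q\ip{u_i}{(I+M_n^{(i)})u_i}\Big\},
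\]
where the $u_i$ need not be symmetric. The right side is a minimum of affine functions of $M_n$, and $\E M_n=n\Lambda$. Hence $\E\Phi(C_n)\succeq\Phi(\bar C_n)$. We conclude by (\ref{bias}) and Lemma \ref{order}(b).
\end{proof}

\section{Asymptotic normality of an arbitrary functional}

\subsection{The Bernstein--von Mises property}\label{def}

Let $F:\LL\to\R$ be a Borel functional. For $\psi\in\LL$ define
\[
W_n(\psi)=n^{-1/2}\sum_{i\le n}\varepsilon_i\psi(x_i)
\qquad\text{or}\qquad
W_n(\psi)=n^{-1/2}\sum_{i\le n}\sum_p\varepsilon_{i,p}\ip\psi{\phi_p}
\]
in the finite or idealized model respectively. It converges in law to $\N(0,\|\psi\|^2)$. Let $d_{BL}$ be the distance between laws defined by test functions which are $1$-Lipschitz and bounded by $1$. We set
\[
\Delta_n(f,\psi)=\E_f\,d_{BL}\Big(\text{law of }\sqrt n\,(F(g)-F(f))\text{ for }g\sim\pi_n,\;\;\N\big(\sigma W_n(\psi),\sigma^2\|\psi\|^2\big)\Big).
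\]
The Bernstein--von Mises property at $f$ is the convergence $\Delta_n(f,\psi)\to0$. Weak convergence to a normal law implies convergence of the quantiles. So if the property holds, the posterior quantile of $F$ of order $u\in(0,1)$ equals
\begin{equation}\label{quant}
F(f)+\sigma n^{-1/2}\big(W_n(\psi)+\|\psi\|\,q_u+o_{\PP_f}(1)\big),
\end{equation}
where $q_u$ is the standard normal quantile. The posterior median is then asymptotically normal around $F(f)$, with variance $\sigma_\varepsilon^2\|\psi\|^2/T$. If $\psi\ne0$, the frequentist coverage of equal-tailed credible intervals converges to the nominal level.

\subsection{Theorem on the almost sure asymptotic normality}

\begin{theorem}\label{main}
Let $F:\LL\to\R$ and $A\subset\LL$ be Borel, and consider the following properties.
\begin{itemize}
\item[(i)] There are estimators $\theta_n$ such that $\sqrt n(\theta_n-F(f))$ is tight under $\PP_f$ for $\pi$-almost every $f\in A$.
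\item[(ii)] Up to a $\pi$-null set, $A$ is a countable union of Borel sets on each of which $F$ is Lipschitz for the $L^2_\mu$ norm.
\item[(iii)] There is a Borel map $f\mapsto\psi_f\in\LL$ such that $\Delta_n(f,\psi_f)\to0$ for $\pi$-almost every $f\in A$.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] In the idealized model, and in the finite model under {\rm(U)}, the three properties are equivalent.
\item[(b)] In the finite model without {\rm(U)}, (i) implies (ii), and (ii) implies that $\Delta_n(f,\psi_f)\to0$ in $\pi$-probability on $A$ for some Borel map $f\mapsto\psi_f$.
\item[(c)] In either model, under (ii), every sequence of estimators $\theta_n$ and every $t>0$ satisfy
\[
\liminf_{n\to\infty}\PP_f\big(\sqrt n|\theta_n-F(f)|\le t\big)\le\PP\big(|\N(0,\sigma^2\|\psi_f\|^2)|\le t\big)
\]
for $\pi$-almost every $f\in A$.
\end{itemize}
The function $\psi_f$ is the gradient of a Lipschitz extension of $F$ from a set in (ii). At almost every $f\in A$ where $F$ has a derivative in the direction $\phi_p$, this derivative equals $\ip{\psi_f}{\phi_p}$.
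\end{theorem}

By (\ref{quant}), the posterior median attains the bound in (c) in the cases covered by (a). No relation is required between the smoothness of the kernel, the dimension and the functional. The same posterior serves for all functionals, without tuning or bias correction. The null set may depend on $F$, and it cannot be removed (Subsection \ref{neg}).

Part (a) extends to any prior that has a density with respect to a countable mixture of Gaussian priors on $\LL$ covered by (a). An example is a prior on a countable grid of hyper-parameters. Indeed, suppose that one prior has density $h$ with respect to another. Applying (\ref{mart}) below to $|h-t|$ for rational $t$ shows that the two posteriors merge in total variation at almost every $f$ with $h(f)>0$, as in \cite{bd}. This transfers (iii) from each component to the mixture, and then to the given prior. The other implications do not use the form of the prior.

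The proof is in Appendix \ref{proof}. The implication from (i) to (ii) uses Le Cam's two-point method; see \cite{vdv} for the related fact that regular estimators force differentiability. Part (c) follows Le Cam's argument on superefficiency. The maximal inequality combines Lemma \ref{order} with dyadic chaining and Rota's double conditioning \cite{rota}. Related pointwise estimates for Markov semigroups are used in \cite{abt} to approximate Gaussian Sobolev functions by Lipschitz ones. Our operators $I-R_n$ do not form a semigroup, and in the finite model they need not commute.

\section{Examples}

\subsection{Kernels which satisfy condition (U)}

Suppose that, for some $a,b,c>0$, all $x,y\in Q$ and all $\rho\le1$,
\[
k(x,x)+k(y,y)-2k(x,y)\le c|x-y|^{2a},\qquad \mu(B(x,\rho))\ge\rho^b/c .
\]
In the idealized model, the mean of $f$ over $B(x,\rho)$ is observed with noise variance at most $c\sigma^2/(n\rho^b)$. Using it to predict $f(x)$ gives $\bar\sigma_n^2(x)\le c\rho^{2a}+c\sigma^2/(n\rho^b)$. Hence $\sup_x\bar\sigma_n^2(x)=O(n^{-2a/(2a+b)})$, and (U) holds. On a cube of any dimension with a density bounded from below, this covers the isotropic and tensorised Mat\'ern-$\nu$ kernels for all $\nu>0$, the Gaussian kernel, and fractional Brownian fields.

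\subsection{Sobol indices with an arbitrary Monte-Carlo sample size}

Let $X=(X^1,X^2)$ have law $\mu=\mu_1\otimes\mu_2$, and assume for simplicity that $\LL=L^2_\mu$. Write
\[
f_c=f-\E_Xf(X),\qquad f_1=\E_X[f_c(X)|X^1],\qquad V=\|f_c\|^2 .
\]
The Sobol index $S=S(f)=\|f_1\|^2/V$ is locally Lipschitz on $\{V>0\}$, so (ii) holds on this set. Its gradient satisfies
\[
\psi_f=\frac{2(f_1-Sf_c)}{V},\qquad\|\psi_f\|^2=\frac{4S(1-S)}{V}.
\]
Let $\tilde X=(X^1,\tilde X^2)$, with $\tilde X^2$ an independent copy of $X^2$, and put
\[
Y(g)=\big(g(X)g(\tilde X),\,g(X),\,g(\tilde X),\,g(X)^2\big),\qquad \chi(y)=\frac{y_1-y_2y_3}{y_4-y_2^2}.
\]
Then $S(g)=\chi(\E_XY(g))$. The usual Monte-Carlo estimator is $S_m(g)=\chi(\bar Y_m(g))$, where $\bar Y_m$ is the mean over $m$ independent copies of $(X,\tilde X)$, independent of the data. By the central limit theorem and the Delta method \cite{janon}, $\sqrt m(S_m(f)-S)$ is asymptotically normal with variance
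\[
\varsigma^2=V^{-2}\,\var_X\big(f_c(X)(f_c(\tilde X)-Sf_c(X))\big).
\]
In the spirit of \cite{lci}, we apply $S_m$ to posterior sample paths. Let $\hat S_{T,m}$ be the median of $S_m(g)$ for $g\sim\pi_n$, the Monte-Carlo sample being held fixed.

\begin{cor}
Consider the idealized model, or the finite model under {\rm(U)}. For $\pi$-almost every $f$ with $V>0$, $0<S<1$ and $\varsigma>0$, and for every sequence $m=m_T\to\infty$,
\[
\Big(\frac{4\sigma_\varepsilon^2S(1-S)}{VT}+\frac{\varsigma^2}{m}\Big)^{-1/2}\big(\hat S_{T,m}-S\big)\xrightarrow{\;\mathcal L\;}\N(0,1).
\]
\end{cor}

\begin{proof}
Since $k$ is bounded, $f\in L^4_\mu$ almost surely. Apply (\ref{mart}) to the indicators of a countable base of balls of $L^4_\mu$. For almost every $f$, a posterior draw $f'$ then converges to $f$ in $L^4_\mu$, in probability.

The map $g\mapsto Y(g)$ is continuous from $L^4_\mu$ to $L^2$. By Chebyshev's inequality given $f'$, the values of $\sqrt m(\bar Y_m(g)-\E_XY(g))$ at $g=f'$ and $g=f$ differ by $o_P(1)$. As $\chi$ is $C^1$ near $\E_XY(f)$,
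\[
S_m(f')-S=[S(f')-S]+[S_m(f)-S]+o_P(m^{-1/2}).
\]
The second bracket does not depend on $f'$, and Theorem \ref{main} applies to the first. Taking medians,
\[
\hat S_{T,m}-S=\sigma n^{-1/2}W_n(\psi_f)+[S_m(f)-S]+o_P(n^{-1/2}+m^{-1/2}).
\]
The two leading terms are independent and asymptotically normal.
\end{proof}

The quantities $S$, $V$ and $\varsigma$ are continuous on $L^4_\mu$, so their values at a posterior draw estimate them consistently. With $m$ of order $T$ we obtain confidence intervals of length $O(T^{-1/2})$. For tensorised Mat\'ern-$\nu$ kernels, the condition of \cite{lg} only allows lengths much larger than $T^{-\nu/(2\nu+1)}$.

\subsection{Other indices and non-smooth functionals}

Property (ii) is preserved by sums, products and quotients with nonzero denominator. It therefore holds in the following cases, whether or not the inputs are independent.
\begin{itemize}
\item \emph{Shapley effects} are linear combinations of closed Sobol indices.
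\item \emph{Quantile-oriented indices} \cite{fkr} are built from $\inf_h\E_X\ell(f(X)-h(X^1))$ and $\inf_t\E_X\ell(f(X)-t)$, with $\ell$ the pinball loss. Both are infima of $1$-Lipschitz functionals.
\item \emph{Wasserstein indices} \cite{bfps} are built from the root mean square of the $2$-Wasserstein distance between the law of $f(X)$ given $X^1$ and the law of $f(X)$. This is $2$-Lipschitz by the triangle inequality.
\item \emph{The norm} $\int|f|\,d\mu$ is $1$-Lipschitz.
\end{itemize}
For the last functional, the minimax rate over a H\"older ball of order $s$ on $[0,1]$ is $n^{-s/(2s+1)}$ up to logarithms \cite{lns}. This is $n^{-1/4}$ for $s=1/2$, whereas Theorem \ref{main} gives $n^{-1/2}$ at almost every Brownian path.

\subsection{Two negative examples}\label{neg}

Theorem \ref{main} also yields impossibility results. Let $f$ be Brownian motion on $[0,1]$, let $\mu$ be uniform and let $F(f)=\max f$. Almost surely the maximizer $x^*$ is unique and lies in $(0,1)$. The derivative of $F$ in the direction $\phi_p$ is then $\phi_p(x^*)$. The $\phi_p$ are sine functions, and these values are not square summable. So no estimator is $\sqrt n$-consistent on a set of positive probability, in either model.

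Next, (ii) does not imply (i) for general priors, by a construction of the type used in \cite{rb}. Consider the idealized model with $\sigma=1$, infinitely many $\phi_p$, and $F(f)=\|f\|^2$. Split the coordinates into blocks of sizes $32^j$. Independently for each $j$, block $j$ is zero with probability $1/2$, and otherwise has independent symmetric entries $\pm8^{-j}$. Its contribution to $F$ is $0$ or $2^{-j}$. For $n=8^j$, the $\chi^2$ divergence between the two corresponding laws of the data is $\cosh(8^{-j})^{32^j}-1\to0$. Every estimator therefore errs by at least $n^{-1/3}/2$ with probability at least $1/2-o(1)$ under this prior. In particular, no estimator of $\|f\|^2$ is $\sqrt n$-consistent at every $f\in\LL$.

\section{Conclusion}

For almost every sample path of the prior, Gaussian process regression gives efficient estimates and valid intervals for any functional that can be estimated at the parametric rate. The slow convergence of the surrogate has no first-order effect, provided that the functional is applied to posterior sample paths. For Sobol indices, the simulation and Monte-Carlo variances simply add, whatever the two sample sizes.

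One case is not fully settled. In the finite model without (U), for instance with a Mat\'ern kernel and Gaussian inputs, we prove normality only in prior probability, which is the mode of convergence of \cite{lg}. We do not know whether it holds almost surely for every bounded kernel.

\appendix

\section{Proof of Theorem \ref{main}}\label{proof}

We take $\sigma=1$. We first reduce the problem to a Lipschitz functional. We then split the posterior error into a linear part, a centered remainder and a bias, and show that the last two are negligible.

\subsection{From an estimator to Lipschitz pieces}

Assume (i). The Borel sets
\[
A_l=\Big\{f\in A:\ |F(f)|\le l,\ \ \sup_n\PP_f\big(\sqrt n|\theta_n-F(f)|>l\big)\le\tfrac18\Big\},\qquad l\ge1,
\]
cover $A$ up to a null set. Let $f,g\in A_l$ and $\delta=\|f-g\|>0$. If $\delta>1$, then $|F(f)-F(g)|\le2l\delta$.

Otherwise take $n=\lfloor\delta^{-2}\rfloor\ge\delta^{-2}/2$. In both models, the Kullback--Leibler divergence between the laws of $n$ observations under $f$ and $g$ is $n\delta^2/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{\sqrt n|\theta_n-F(f)|\le l\}$ and $\{\sqrt n|\theta_n-F(g)|\le l\}$ thus have $\PP_f$-probabilities at least $7/8$ and $3/8$, so they intersect. Hence $|F(f)-F(g)|\le2l/\sqrt n\le3l\delta$, which proves (ii).

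\subsection{Reduction to a Lipschitz functional}

By the law of large numbers, each $\ip f{\phi_p}$ is almost surely a function of the infinite sequence of observations. The martingale convergence theorem gives, for every $\pi$-integrable $h$ with values in a separable Hilbert space,
\begin{equation}\label{mart}
\int h\,d\pi_n\longrightarrow h(f)\qquad\text{almost surely.}
\end{equation}
By Fubini's theorem this holds $\PP_f$-almost surely for almost every $f$.

Assume (ii), with sets $A_l$. By McShane's theorem, the restriction of $F$ to $A_l$ has a Lipschitz extension $F_l$ to $\LL$. For $f\in A_l$, replacing $F$ by $F_l$ changes $\Delta_n$ by at most $2\E_f\pi_n(\LL\setminus A_l)$. By (\ref{mart}), this tends to zero for almost every $f\in A_l$.

On a line parallel to $\phi_p$, only countably many points of $A_l$ are isolated. So the derivatives of $F$ and $F_l$ in this direction agree at almost every point of $A_l$ where both exist. We take for $\psi_f$ the gradient of $F_l$, for the first $l$ such that $f\in A_l$.

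Until Subsection \ref{end} we may therefore assume that $F$ is Lipschitz on $\LL$. We use two classical facts \cite[Chapter 5]{bogachev}. Let $\gamma$ be a Gaussian measure on $\LL$ with injective covariance $K$, and let $G$ be Lipschitz. Then $G$ is G\^ateaux differentiable $\gamma$-almost everywhere, and it satisfies the Poincar\'e inequality
\begin{equation}\label{poinc}
\var_\gamma G\le\int\ip{\nabla G}{K\nabla G}\,d\gamma .
\end{equation}
We set $\psi_f=\nabla F(f)$ where it exists and $\psi_f=0$ elsewhere. This map is bounded and Borel. Applying (\ref{mart}) to $\psi$ and $\|\psi\|^2$ gives
\begin{equation}\label{gradconv}
\int\|\psi_g-\psi_f\|^2\,\pi_n(dg)\longrightarrow0\qquad\text{almost surely.}
\end{equation}

\subsection{The linear part}

Let $K_n=\Lambda^{1/2}C_n\Lambda^{1/2}$ be the posterior covariance of $f$, which is injective. Put
\[
U_n(\psi)=n\ip\psi{K_n\psi},\qquad e_n=\Lambda^{1/2}C_n\zeta_n .
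\]
These objects depend only on the design and the noise.

\begin{lemma}\label{lin}
For each fixed $\psi\in\LL$ we have $\E U_n(\psi)\le(1+\kappa)\|\psi\|^2$. Moreover, $U_n(\psi)\to\|\psi\|^2$ in $L^1$, and $\sqrt n\ip\psi{e_n}-W_n(\psi)\to0$ in $L^2$.
\end{lemma}

\begin{proof}
In the idealized model, $nK_n=\mathrm{diag}(n\lambda_p/(1+n\lambda_p))$ increases strongly to $I$, and $\sqrt n\ip\psi{e_n}=W_n(nK_n\psi)$. The claims follow.

In the finite model, the first claim follows from (\ref{meanC}). Let $\hat f_l$ be the posterior mean after $l$ observations, and estimate $\ip\psi f$ by
\[
\ip\psi{\hat f_l}+\frac1{n-l}\sum_{l<i\le n}\psi(x_i)\big(z_i-\hat f_l(x_i)\big).
\]
This is unbiased given $f$ and the first $l$ observations. Since $\E U_n(\psi)/n$ is the Bayes risk,
\[
\limsup_n\E U_n(\psi)\le\int\psi(x)^2\big(1+\E\ip{v(x)}{C_lv(x)}\big)\,d\mu(x).
\]
The inner expectation is at most $\kappa$, and by (\ref{meanC}) it tends to zero as $l\to\infty$. Thus $\limsup_n\E U_n(\psi)\le\|\psi\|^2$.

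Put $b=C_n\Lambda^{1/2}\psi$ and $w=\sqrt n(\ip b{v(x_i)})_{i\le n}\in\R^n$. Then
\[
\sqrt n\ip\psi{e_n}=\sum_iw_i\varepsilon_i,\qquad U_n(\psi)=n\ip b{(I+M_n)b}=n\|b\|^2+|w|^2 .
\]
For $h\in\LL$ write $[h]=n^{-1/2}(h(x_i))_{i\le n}$, so that $\E|[h]|^2=\|h\|^2$. If $h=\Lambda^{1/2}a$ with $a\in\ell^2$, then
\[
\ip w{[h]}=\ip b{M_na}=\ip\psi h-\ip ba,
\]
and $\E\|b\|^2=O(1/n)$. Expanding the square gives
\[
\limsup_n\E\big(|w-[h]|^2+n\|b\|^2\big)\le\|\psi-h\|^2 .
\]
Such functions $h$ are dense in $\LL$. Hence $\E|w-[\psi]|^2\to0$ and $n\E\|b\|^2\to0$. Finally, $|[\psi]|^2\to\|\psi\|^2$ in $L^1$ by the law of large numbers. This proves both convergences.
\end{proof}

\subsection{Decomposition of the posterior error}

By (\ref{post}), a posterior draw can be written as
\[
f'=\Lambda^{1/2}(I-C_n)\xi+e_n+u_n,
\]
where $u_n\sim\N(0,K_n)$ given $f$ and the data. Given $(f,D)$, the function $f'$ is Gaussian. Its covariance lies between $K_n$ and $2K_n$, because $C_nM_nC_n\preceq C_n$. Define $\rho_n$ by
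\begin{equation}\label{decomp}
F(f')-F(f)=\ip{\psi_f}{e_n}+\ip{\psi_f}{u_n}+\rho_n-R_nF(f).
\end{equation}
By (\ref{bias}), $\rho_n$ is $F(f')-\ip{\psi_f}{f'}$ minus its conditional mean given $(f,D)$. Inequality (\ref{poinc}) yields
\begin{equation}\label{rem}
n\E[\rho_n^2\,|\,f,D]\le2J_n,\qquad J_n=\E[U_n(\psi_{f'}-\psi_f)\,|\,f,D].
\end{equation}
Given $f$ and the data, $\sqrt n\ip{\psi_f}{u_n}$ has law $\N(0,U_n(\psi_f))$. The distance $d_{BL}$ is at most $2$, and at most the mean absolute difference in any coupling. Therefore
\begin{align}\label{master}
\Delta_n(f,\psi_f)\le{}&\E_f\big|\sqrt n\ip{\psi_f}{e_n}-W_n(\psi_f)\big|+\E_f\big|U_n(\psi_f)^{1/2}-\|\psi_f\|\big|\notag\\
&+\E_f\min\big\{2,\ (2J_n)^{1/2}+\sqrt n|R_nF(f)|\big\}.
\end{align}
By Lemma \ref{lin}, the first two terms tend to zero for every $f$. It remains to show that $J_n$ and $\sqrt nR_nF(f)$ tend to zero under the joint law of $(f,D)$. Convergence in probability gives part (b). Almost sure convergence gives (iii), by Fubini's theorem and dominated convergence.

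\subsection{Convergence in probability for every kernel}

Let $\Pi$ be the orthogonal projection onto the first $P$ basis functions. Each of $f$ and $f'$ has law $\pi$ and is independent of $D$. Since $U_n$ is a nonnegative quadratic form, Lemma \ref{lin} gives
\[
\E J_n\le3\,\E\Big[\|\psi_{f'}-\psi_f\|^2\sum_{p\le P}U_n(\phi_p)\Big]+6(1+\kappa)\,\E\|\psi_f-\Pi\psi_f\|^2 .
\]
In the first term, the sum converges in $L^1$, while the other factor is bounded and tends to zero in probability by (\ref{gradconv}). Letting $n\to\infty$ and then $P\to\infty$, we get $\E J_n\to0$.

For the bias, we compute a second moment in two ways. By (\ref{poinc}) for $\pi_n$, Lemma \ref{lin} and dominated convergence,
\[
n\E(F(f')-F(f))^2=2n\E[\var_{\pi_n}F]\le2\E U_n(\psi_{f'})\longrightarrow2\E\|\psi_f\|^2 .
\]
The first three terms on the right of (\ref{decomp}) are centered given $(f,D)$, so we also have
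\[
n\E(F(f')-F(f))^2=n\E(R_nF(f))^2+n\E\big(\ip{\psi_f}{e_n}+\ip{\psi_f}{u_n}+\rho_n\big)^2 .
\]
The last term tends to $2\E\|\psi_f\|^2$. Indeed, the two linear terms are uncorrelated, each contributes $\E\|\psi_f\|^2$ in the limit by Lemma \ref{lin}, and $n\E\rho_n^2\to0$ by (\ref{rem}). Thus $n\E(R_nF(f))^2\to0$, and part (b) is proved.

\subsection{Almost sure comparison of the covariances}

We claim that, under (U), for almost every design there is $c_0<\infty$ such that for all $n\ge1$
\begin{equation}\label{spec}
(1+\eta_n)^{-1}\bar C_n\preceq C_n\preceq(1+\eta_n)\bar C_n,\qquad\eta_n=c_0(1+\log_2n)^{-5}.
\end{equation}
In the idealized model this holds trivially, for every kernel.

We use the Bernstein inequality of \cite{hkz}. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le s$, $\|\sum_i\E Z_i^2\|\le s$ and $\mathrm{tr}\sum_i\E Z_i^2\le s\beta$. Then for all $t>0$,
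\[
\PP\Big(\Big\|\sum_iZ_i\Big\|>\sqrt{2st}+st/3\Big)\le\frac{2\beta t}{e^t-t-1}.
\]
The bound does not involve the dimension, so it extends to operators on $\ell^2$ by finite-dimensional compression.

Let $s=\sup_x\bar\sigma_n^2(x)$ and $B_i=\bar C_n^{1/2}v(x_i)v(x_i)^\top\bar C_n^{1/2}$. We have $0\preceq B_i\preceq sI$ and $\sum_{i\le n}\E B_i^2\preceq s\,n\Lambda\bar C_n$. The operator $n\Lambda\bar C_n$ has norm at most $1$ and trace at most $n\kappa$. Apply the inequality to $Z_i=B_i-\E B_i$, with $\beta=n\kappa$ and $t=3\log n$. By (U) and the Borel--Cantelli lemma, almost surely
\[
\big\|\bar C_n^{1/2}(I+M_n)\bar C_n^{1/2}-I\big\|=\Big\|\sum_{i\le n}Z_i\Big\|=O\big((\log n)^{-5}\big).
\]
Inversion gives (\ref{spec}) for large $n$. The remaining $n$ are covered by increasing $c_0$, since $C_n$ and $\bar C_n$ have bounded inverses.

Under (\ref{spec}) we have $U_n(\psi)\le(1+c_0)\|\psi\|^2$ for all $\psi$. Hence $J_n\to0$ almost surely, by (\ref{gradconv}) and conditional dominated convergence.

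\subsection{A maximal inequality for the bias}

We fix a design satisfying (\ref{spec}). In this subsection $\|\cdot\|_2$ and $\ip\cdot\cdot$ refer to $L^2(\pi)$, and $c$ denotes constants which depend only on $c_0$. Let $(H_\alpha)$ be the orthonormal Hermite polynomials in $\xi$, and define
\[
\omega_\alpha=\sum_p\frac{\alpha_p}{\lambda_p},\qquad\En(G)=\sum_\alpha\omega_\alpha\ip G{H_\alpha}^2 .
\]
For our Lipschitz functional, $\sum_\alpha\alpha_p\ip F{H_\alpha}^2=\E(\partial F/\partial\xi_p)^2$, and $\partial F/\partial\xi_p$ is $\sqrt{\lambda_p}$ times the $p$-th coordinate of $\psi_f$. Hence $\En(F)=\E\|\psi_f\|^2<\infty$.

\begin{lemma}\label{max}
For every $G\in L^2(\pi)$,
\[
\sum_{j\ge0}2^j\,\Big\|\max_{2^j\le n\le2^{j+1}}|R_nG|\Big\|_2^2\le c\,\En(G).
\]
\end{lemma}

\begin{proof}
Write $G=\sum_{s\ge0}G_s$, where $G_0$ collects the Hermite terms with $\omega_\alpha\le1$ and $G_s$ those with $2^{s-1}<\omega_\alpha\le2^s$. Put $\En_s=\En(G_s)$. Fix $j$, and let $N=2^j$ and $\eta=\eta_N=c_0(j+1)^{-5}$. All maxima below are over $N\le n\le2N$.

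\emph{Step 1: high frequencies.} Let $G^{>j}=\sum_{s>j}G_s$. By (\ref{bias}), $(I-R_n)G^{>j}$ is the conditional expectation given $f$ of the martingale $\int G^{>j}d\pi_n$. Jensen's inequality and Doob's $L^2$ inequality give $\|\max|R_nG^{>j}|\|_2\le3\|G^{>j}\|_2$. Moreover,
\[
\sum_j2^j\|G^{>j}\|_2^2=\sum_\alpha\ip G{H_\alpha}^2\sum_{j:\,2^j<\omega_\alpha}2^j\le2\En(G).
\]
It remains to treat the terms $G_s$ with $s\le j$.

\emph{Step 2: a single value of $n$.} The operator $\bar R_n$ is diagonal in the Hermite basis. By Lemma \ref{order}, its eigenvalues are at most $\min(1,\omega_\alpha/n)$. So for $n\geq N$,
\[
\ip{G_s}{\bar R_nG_s}\le\En_s/N,\qquad\|\bar R_nG_s\|_2^2\le2^{s-j}\En_s/N .
\]
By (\ref{spec}) and Lemma \ref{order}(a), $-\eta\bar R_n\preceq R_n-\bar R_n\preceq\eta\bar R_n$. This implies, for every $G'\in L^2(\pi)$,
\[
|\ip{G'}{(R_n-\bar R_n)G_s}|\le\eta\,\ip{G'}{\bar R_nG'}^{1/2}\ip{G_s}{\bar R_nG_s}^{1/2}\le\eta\,\|G'\|_2(\En_s/N)^{1/2}.
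\]
Therefore
\begin{equation}\label{single}
\|R_nG_s\|_2\le\tau\,(\En_s/N)^{1/2},\qquad\tau=2^{(s-j)/2}+\eta .
\end{equation}

\emph{Step 3: increments.} Let $N\le n\le n'\le2N$. Since $M_n$ increases with $n$, and by (\ref{spec}),
\[
C_{n'}\preceq C_n\preceq(1+\eta)^2(n'/n)\,C_{n'} .
\]
Lemma \ref{order}(a) gives $0\preceq R_n-R_{n'}\preceq c\,((n'-n)/N+\eta)I$. Hence
\[
\|(R_n-R_{n'})G_s\|_2^2\le c\Big(\frac{n'-n}N+\eta\Big)\ip{G_s}{(R_n-R_{n'})G_s}.
\]
For $0\le l\le j$, consider the grid $I_l=\{N+iN2^{-l}:0\le i\le2^l\}$. When we sum over its consecutive pairs $(n,n')$, the inner products telescope. Since $\ip{G_s}{R_NG_s}\le(1+\eta)\En_s/N$, we obtain
\begin{equation}\label{incr}
\sum_{(n,n')}\|(R_n-R_{n'})G_s\|_2^2\le c\,(2^{-l}+\eta)\,\En_s/N .
\end{equation}

\emph{Step 4: chaining.} Let $0\le l_0\le j$. Every integer in $[N,2N]$ is reached from a point of $I_{l_0}$ by at most one step in each grid $I_l$ with $l_0<l\le j$. We bound the maximum at each level by the square root of the sum of squares. By (\ref{single}) and (\ref{incr}),
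\[
\sqrt N\,\big\|\max|R_nG_s|\big\|_2\le c\big(2^{l_0/2}\tau+2^{-l_0/2}+j\sqrt\eta\big)\sqrt{\En_s}.
\]
As $2^{-j/2}\le\tau\le1+c_0$, we can choose $l_0$ so that $2^{-l_0}$ is within a constant factor of $\tau$. The right side is then at most $c\,(2^{(s-j)/4}+(j+1)^{-3/2})\sqrt{\En_s}$. Summing over $s\le j$ and using the Cauchy--Schwarz inequality,
\[
2^{j/2}\Big\|\max\Big|R_n\sum_{s\le j}G_s\Big|\Big\|_2\le c\sum_{s\le j}2^{(s-j)/4}\sqrt{\En_s}+\frac{c\sqrt{\En(G)}}{j+1}.
\]
By Young's convolution inequality, the right side has $\ell^2$ norm in $j$ at most $c\sqrt{\En(G)}$. Together with Step 1, this proves the lemma.
\end{proof}

Applied to $F$, the lemma shows that $\sum_j2^j\max_{2^j\le n\le2^{j+1}}|R_nF(f)|^2$ is finite for almost every $f$. Hence $\sqrt nR_nF(f)\to0$ almost surely. By (\ref{master}), (ii) implies (iii) in the cases covered by (a).

\subsection{The converse and the optimality}\label{end}

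If (iii) holds, then (\ref{quant}) shows that the posterior median satisfies (i). This completes part (a).

For (c), denote the right side of the inequality by $p(f)$, and let $B\subset A$ be Borel. By (\ref{mart}), $\E|\pi_n(B)-\mathbf 1_B(f)|\to0$. Conditioning on the data twice gives
\begin{align*}
\int_B\PP_f\big(\sqrt n|\theta_n-F(f)|\le t\big)\,\pi(df)
&=\E\big[\pi_n(B)\,\pi_n(\sqrt n|\theta_n-F|\le t)\big]+o(1)\\
&=\E\big[\mathbf 1_B(f)\,\pi_n(\sqrt n|\theta_n-F|\le t)\big]+o(1).
\end{align*}
A normal law of variance $\|\psi_f\|^2$ gives mass at most $p(f)$ to any interval of length $2t$. If $\psi_f\ne0$, weak convergence to such a law is uniform over intervals. If $\psi_f=0$, then $p(f)=1$. Since $\Delta_n(f,\psi_f)\to0$ in $\pi$-probability on $A$, the upper limit of the last expectation is at most $\int_Bp\,d\pi$. By Fatou's lemma,
\[
\int_B\liminf_n\PP_f\big(\sqrt n|\theta_n-F(f)|\le t\big)\,\pi(df)\le\int_Bp\,d\pi .
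\]
As $B$ is arbitrary, (c) follows. \qed

\end{document}
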